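# On the Price of Adaptation for Label-Private Offline RLHF with Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning from human feedback (RLHF) with pairwise comparisons and linear rewards. Chen and Tan (2024) showed that the simple regret in this model decays exponentially, and that $(\varepsilon,\delta)$-label privacy with a fixed $\delta>0$ preserves the order of the exponent. We ask whether a single private algorithm can attain the best private exponent at all reward parameters simultaneously. Under pure $\varepsilon$-differential privacy it cannot in general, and we determine the worst-case loss exactly for every $\varepsilon$. We propose an algorithm, RL with Normalized Divergences or RL-NOD, whose exponent is always within an explicit factor $\kappa(\varepsilon)$ of the best one. This factor does not depend on the dimension, the data coverage or the reward range, and we prove that no algorithm guarantees a smaller one. It tends to the golden ratio as $\varepsilon\to0$ and equals $\sqrt\varepsilon+O(1)$ as $\varepsilon\to\infty$. We also extend the analysis to $\delta=e^{-\beta n+o(n)}$, where $n$ is the sample size. The worst-case loss is then $1$ for $\beta=0$, infinite for $0<\beta<\varepsilon/2$, and $\kappa(\varepsilon)$ for $\beta\ge\varepsilon/2$.

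## 1 Introduction

Learning from pairwise comparisons is a standard way to train agents and to align language models when no reward signal is available (Christiano et al. 2017; Ouyang et al. 2022). The comparisons are usually collected in advance. Their labels record the opinions of individuals, which motivates offline algorithms that are differentially private with respect to the labels.

For linear rewards, Chen and Tan (2024) proved that the expected simple regret is $\exp(-\Theta(n/H))$, where $H$ is an instance-dependent hardness parameter and the hidden constants depend on the reward range. They obtained the same order under $(\varepsilon,\delta)$-differential privacy (DP) with fixed $\delta>0$.

An instance-dependent guarantee can be affected by privacy in two ways. First, the best exponent at a given reward parameter may decrease. Second, the best exponents at different parameters may become incompatible, so that an algorithm that is optimal at one parameter must be suboptimal at another. We call the resulting loss the *price of adaptation*. Without privacy there is no such loss, because the labels form an exponential family with a convex parameter set (Kester and Kallenberg 1986). In this work, we show that privacy creates a price of adaptation, and we compute it.

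### 1.1 Related Works

**Preference-Based RL:** Zhu, Jordan, and Jiao (2023) and Zhan et al. (2024) established worst-case guarantees of order $n^{-1/2}$ for offline preference-based RL (PbRL). Chowdhury, Zhou, and Natarajan (2024) and Cho and Sun (2026) derived polynomial rates for private reward estimation and private RLHF. Our model and our performance criterion are those of Chen and Tan (2024). Their private algorithm uses Gaussian noise and does not cover $\delta=0$. Their bounds match up to constants in the exponent, so they cannot detect the effect studied here.

**Private Identification:** The divergence in our analysis, which combines relative entropy with total variation, is due to Azize et al. (2025). Jourdan and Azize (2025) applied it to fixed-confidence best arm identification. The closest work to ours is Chen et al. (2026), who use it to bound the error exponent of private fixed-budget identification with unstructured Bernoulli arms. The converse part of our Proposition 2.4 is the analogue of their bound. As they point out, their achievability result concerns a conditional error probability along sample paths and does not give the unconditional exponent. We study the unconditional exponent in a structured model, where the benchmark turns out to be attainable at each parameter but not at all parameters at once.

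### 1.2 Our Contributions

1. We characterize the regret exponents that private algorithms can achieve jointly over all reward parameters. We design an algorithm, RL-NOD, that attains the smallest possible price on every dataset design.
2. We prove that the worst-case price under pure DP equals an explicit constant $\kappa(\varepsilon)$. With $\kappa_0=(1+\sqrt5)/2$, it satisfies
$$\max\{\kappa_0,\sqrt\varepsilon\}\le\kappa(\varepsilon)\le\kappa_0+\min\{\varepsilon,\sqrt\varepsilon\}.$$
In contrast, the natural analogue of maximum likelihood has a worst-case loss of at least $\varepsilon$.
3. We show that the price exceeds one for every round-robin comparison of three or more actions, provided that $\varepsilon$ is smaller than the reward range.
4. We determine the worst-case price for every exponential decay rate of $\delta$. It is not monotone in the strength of the privacy requirement.

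## 2 Preliminaries and Problem Setup

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, with $|\mathcal A|\ge2$. Action $i$ in state $k$ has a known feature vector $\phi(k,i)\in\mathbb R^d$ and reward $\langle\phi(k,i),\theta\rangle$, where $\theta$ is unknown. Different actions in a state have different features. Without loss of generality, the features span $\mathbb R^d$.

The dataset contains $m$ distinct compared pairs, indexed by $e$. If pair $e$ compares actions $i$ and $j$ in state $k$, we write $x_e=\phi(k,i)-\phi(k,j)$. This pair is labeled $n_e=\lceil nN_e\rceil$ times, where $N_e>0$ and $\sum_eN_e=1$. The labels are independent and follow the Bradley–Terry–Luce model: each label of pair $e$ equals $1$ with probability
$$p_e(\theta)=\sigma(\langle x_e,\theta\rangle),\qquad \sigma(a)=1/(1+e^{-a}).$$
Let $W_e$ be the sum of the labels of pair $e$. We adopt the two standing assumptions of Chen and Tan (2024).

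**Assumption 2.1 (Bounded Reward).** For a known $L>0$, the parameter lies in $\Theta=\{\theta:|\langle\phi(k,i),\theta\rangle|\le L\text{ for all }k,i\}$.

**Assumption 2.2 (Consistency).** Every difference $\phi(k,i)-\phi(k,j)$ lies in the span of $x_1,\dots,x_m$.

We call $\mathcal D=(\phi,N,L)$ a *design*. The set $\Theta$ is compact and convex, and $0$ is in its interior. Let $\Theta^\circ\subset\Theta$ consist of the parameters for which every state has a unique best action. For $\theta\in\Theta^\circ$, let $\pi_\theta:\mathcal S\to\mathcal A$ be the optimal policy, and define the compact set
$$\mathrm{Alt}(\theta)=\{\theta'\in\Theta:\pi_\theta\text{ is not the unique optimal policy under }\theta'\}.$$

For each $n$, an algorithm $\Pi$ maps the design and the labels to a possibly random policy $\hat\pi$. Given a state distribution $\rho$ of full support, its *simple regret* and its *exponent* are
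$$R_n=\sum_k\rho_k\langle\phi(k,\pi_\theta(k))-\phi(k,\hat\pi(k)),\theta\rangle,\qquad \Gamma_\Pi(\theta)=\liminf_{n\to\infty}-\frac1n\log\mathbb E^\Pi_\theta[R_n].$$
When $\hat\pi\ne\pi_\theta$, the regret lies between a positive constant and $2L$. Hence $\Gamma_\Pi(\theta)$ is also the exponent of $\mathbb P_\theta(\hat\pi\neq\pi_\theta)$. We say that $\Pi$ is *sound* if $\mathbb E_\theta^\Pi[R_n]\to0$ for every $\theta\in\Theta^\circ$.

**Definition 2.3 (Label DP).** An algorithm is $(\varepsilon,\delta_n)$-DP if, for every $n$, every set $\mathcal Z$ of policies, and all label vectors $y,y'$ that differ in one label,
$$\mathbb P(\hat\pi(y)\in\mathcal Z)\le e^\varepsilon\,\mathbb P(\hat\pi(y')\in\mathcal Z)+\delta_n.$$
It is $\varepsilon$-DP if this holds with $\delta_n=0$.

We fix $\varepsilon>0$ and take $\delta_n=0$ until Section 5. Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Following Azize et al. (2025), define
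$$d_\varepsilon(q,p)=\min_{z\in[0,1]}\{\mathrm{kl}(z,p)+\varepsilon|q-z|\}.$$
For $q\in[0,1]^m$, let
$$D(q,\theta)=\sum_eN_e\,d_\varepsilon(q_e,p_e(\theta)),\qquad \Gamma^*(\theta)=\min_{\theta'\in\mathrm{Alt}(\theta)}D(p(\theta'),\theta).$$
By Assumption 2.2, $p(\theta')\ne p(\theta)$ for all $\theta'\in\mathrm{Alt}(\theta)$, so $\Gamma^*(\theta)>0$.

**Proposition 2.4 (Best Exponent at One Parameter).** For every $\theta\in\Theta^\circ$, the maximum of $\Gamma_\Pi(\theta)$ over sound $\varepsilon$-DP algorithms equals $\Gamma^*(\theta)$.

The maximizing algorithm in Proposition 2.4 depends on $\theta$. Our main object is the cost of removing this dependence.

**Definition 2.5 (Price of Adaptation).** The price of a design is
$$\mathcal P(\mathcal D)=\inf_{\Pi\ \varepsilon\text{-DP}}\ \sup_{\theta\in\Theta^\circ}\frac{\Gamma^*(\theta)}{\Gamma_\Pi(\theta)},$$
where a positive number divided by zero is $\infty$.

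An algorithm for which the supremum is finite is sound. Proposition 2.4 therefore gives $\mathcal P(\mathcal D)\ge1$.

## 3 The Proposed Algorithm: RL-NOD

RL-NOD first privatizes the win counts with the truncated geometric mechanism (Ghosh, Roughgarden, and Sundararajan 2009). It then measures the divergence from the noisy success rates to each parameter in units of that parameter's own best exponent. This normalization follows the competitive minimax principle of Feder and Merhav (2002).

> **Algorithm 1: RL with Normalized Divergences (RL-NOD)**
>
> **Input:** The design, the labels and $\varepsilon$.
>
> 1. Draw $\xi\in\mathbb Z^m$ with probability proportional to $\exp(-\varepsilon\|\xi\|_1)$.
> 2. For each $e$, let $\tilde q_e$ be $(W_e+\xi_e)/n_e$ clipped to $[0,1]$.
> 3. For each policy $\pi$, let $S_\pi=\inf\{D(\tilde q,\theta)/\Gamma^*(\theta):\theta\in\Theta^\circ,\ \pi_\theta=\pi\}$, with $\inf\emptyset=\infty$.
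> 4. Return a policy that minimizes $S_\pi$.

**Theorem 3.1 (Jointly Achievable Exponents).** Fix a design.

(a) Let $F:\Theta^\circ\to[0,\infty)$. There is an $\varepsilon$-DP algorithm with $\Gamma_\Pi\ge F$ on $\Theta^\circ$ if and only if the sets $\{q:D(q,\theta)<F(\theta)\}$ are disjoint for parameters with different optimal policies.

(b) RL-NOD is $\varepsilon$-DP and attains the infimum in Definition 2.5. Moreover,
$$\mathcal P(\mathcal D)=\sup_{q,\theta_0,\theta_1}\ \min\left\{\frac{\Gamma^*(\theta_0)}{D(q,\theta_0)},\frac{\Gamma^*(\theta_1)}{D(q,\theta_1)}\right\},\tag{1}$$
where the supremum is over $q\in[0,1]^m$ and $\theta_0,\theta_1\in\Theta^\circ$ with $\pi_{\theta_0}\ne\pi_{\theta_1}$.

**Computational Complexity:** Step 3 is a non-convex problem whose dimension does not depend on $n$. Our results are statistical, and we do not claim that this step takes time polynomial in $d$.

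### 3.1 Upper Bound of RL-NOD

Eqn. (1) does not reveal whether the price is bounded over all designs. We now define the constant that bounds it. For $\ell>0$ and $c\ge1$, let $h_\ell(u)=\min\{\varepsilon,\ell-u\}$ and
$$G(\ell)=\int_0^\ell h_\ell(u)e^{-u}\,du,\qquad G_c(\ell)=\int_0^\ell\min\{cu,h_\ell(u)\}e^{-u}\,du.$$
Define
$$\kappa(\varepsilon)=\min\{c\ge1:\ G(\ell)\le c\,G_c(\ell)\text{ for all }\ell>0\}.\tag{2}$$
The set in Eqn. (2) is closed, and the proof of the next proposition shows that it is nonempty.

**Proposition 3.2.** For all $\varepsilon>0$, we have $\max\{\kappa_0,\sqrt\varepsilon\}\le\kappa(\varepsilon)\le\kappa_0+\min\{\varepsilon,\sqrt\varepsilon\}$.

The main step of the analysis is an inequality for a single compared pair.

**Lemma 3.3.** Let $t\in(0,1/2]$ and $\gamma=\min\{\kappa(\varepsilon),(1-t)/t\}$. For $a_0,a_1\in\mathbb R$, write $p_s=\sigma((1-s)a_0+sa_1)$. Then, for all $q\in[0,1]$,
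$$\gamma\, d_\varepsilon(p_t,p_0)+d_\varepsilon(p_t,p_1)\le\kappa(\varepsilon)\,\big[\gamma\, d_\varepsilon(q,p_0)+d_\varepsilon(q,p_1)\big].$$

The weight $\gamma$ does not depend on $a_0$ or $a_1$. We can therefore sum the inequality over the pairs of any design without further loss.

**Theorem 3.4 (Upper Bound).** Every design satisfies $\mathcal P(\mathcal D)\le\kappa(\varepsilon)$. Moreover, for all $\theta\in\Theta^\circ$ and $n\ge1$,
$$\mathbb E_\theta^{\text{RL-NOD}}[R_n]\le\frac{2L\,(n+1)^{2m}}{(1-e^{-\varepsilon})^m}\exp\left(-\frac{n\,\Gamma^*(\theta)}{\kappa(\varepsilon)}\right).$$

The normalization in Step 3 cannot be dropped. Consider the *minimum-divergence rule*, which returns an optimal policy of a minimizer of $D(\tilde q,\cdot)$ over $\Theta$. It is the private analogue of maximum likelihood.

**Proposition 3.5.** For every $c\in(0,\varepsilon)$, there are a design and a parameter $\theta_0\in\Theta^\circ$ at which the exponent of the minimum-divergence rule is less than $\Gamma^*(\theta_0)/c$.

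Thus, for large $\varepsilon$, normalizing reduces the worst-case loss from at least $\varepsilon$ to $\sqrt\varepsilon+O(1)$.

## 4 Matching Lower Bound

In this section, we show that the constant in Theorem 3.4 is sharp for every $\varepsilon$.

**Theorem 4.1 (Lower Bound).** For every $c\in[1,\kappa(\varepsilon))$, there is a design with one state, $d=2$ and $m=3$, together with parameters $\theta_0,\theta_1\in\Theta^\circ$, such that every $\varepsilon$-DP algorithm satisfies
$$\Gamma_\Pi(\theta_0)<\Gamma^*(\theta_0)/c\qquad\text{or}\qquad\Gamma_\Pi(\theta_1)<\Gamma^*(\theta_1)/c.$$
Consequently, $\sup_{\mathcal D}\mathcal P(\mathcal D)=\kappa(\varepsilon)$.

The construction uses two kinds of evidence. One pair has almost deterministic labels, so its value is limited only by privacy, and it determines $\Gamma^*(\theta_0)$. Another pair records a rare preference, so its value is also limited by sampling noise, and it determines $\Gamma^*(\theta_1)$. When the two pairs disagree, the algorithm must favor one parameter at the expense of the other.

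These designs use a large reward bound $L$. The next result shows that adaptation also has a cost in the simplest models.

**Proposition 4.2 (Round-Robin Designs).** Suppose that there is one state with $A\ge3$ actions whose features are the standard basis of $\mathbb R^A$. Suppose also that every pair of actions is compared, in arbitrary positive proportions. If $\varepsilon<2L$, then $\mathcal P(\mathcal D)>1$.

## 5 Extension to $(\varepsilon,\delta)$-Differential Privacy

Since the regret is exponentially small, it is natural to measure $\delta$ on the same scale. Let $\delta_n\in[0,1)$ satisfy
$$-\frac1n\log\delta_n\to\beta\in[0,\infty],\qquad\text{and set}\quad r=\min\{1,\beta/\varepsilon\}.$$
Write $\|q\|=\sum_eN_e|q_e|$ and $K(z,\theta)=\sum_eN_e\,\mathrm{kl}(z_e,p_e(\theta))$. Define
$$D_r(q,\theta)=\min\{K(z,\theta)+\varepsilon\|q-z\|:\ z\in[0,1]^m,\ \|q-z\|\le r\}.$$
Then $D_0=K$ and $D_1=D$. Define $\Gamma^*_r$ and $\mathcal P_\beta$ as in Section 2, using $D_r$ and $(\varepsilon,\delta_n)$-DP algorithms.

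We adapt RL-NOD in two places. In Step 1, we condition the noise on $\|\xi\|_1\le T_n$. Here $T_n$ is the least integer $T\ge0$ with $(2T+1)^me^{-\varepsilon T}\le\delta_n$, and $T_n=\infty$ if $\delta_n=0$. In Step 3, we use $D_r$ and $\Gamma_r^*$.

**Theorem 5.1 (Three Regimes).** With these substitutions, Proposition 2.4 and Theorem 3.1 hold under $(\varepsilon,\delta_n)$-DP. Moreover,
$$\sup_{\mathcal D}\mathcal P_\beta(\mathcal D)=\begin{cases}1,&\beta=0,\\ \infty,&0<\beta<\varepsilon/2,\\ \kappa(\varepsilon),&\beta\ge\varepsilon/2.\end{cases}$$

For $\beta=0$, the proof shows that no sound algorithm, private or not, has an exponent above $\Gamma_0^*$. RL-NOD then attains the best non-private exponent at every parameter. This sharpens the conclusion of Chen and Tan (2024) from the order of the exponent to its exact value, and extends it to all subexponential $\delta_n$. The conclusion fails in general for every $\beta>0$.

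## 6 Related Works Beyond PbRL

**Large Deviations Efficiency:** Kester and Kallenberg (1986) showed that maximum likelihood has the optimal inaccuracy rate in exponential families with convex parameter sets, whereas curved families generally admit no optimal estimator. The identity that we use for $\beta=0$ is the classical one behind this result. Describing achievable exponents by disjoint divergence balls is standard without privacy (Tuncel 2005), and Theorem 3.1(a) is a private version of that description. Feder and Merhav (2002) studied the largest uniformly attainable fraction of an optimal exponent, and Degenne (2023) studied such ratios for adaptive sampling in bandits. Our sampling design is fixed, so the loss is caused by privacy alone. Our main contribution is its exact evaluation.

**Optimal Private Procedures:** Canonne et al. (2019) characterized the sample complexity of private simple hypothesis testing up to constants. Jacobsen et al. (2026) found the optimal growth rate of private e-values for a given pair of distributions. McMillan, Smith, and Ullman (2022) constructed locally minimax private estimators for one-parameter exponential families. Brenner and Nissim (2010) proved that universally optimal mechanisms do not exist for histograms. Their notion of optimality concerns finite-sample losses, rather than error exponents in a statistical model.

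## 7 Concluding Remarks

We have shown that label privacy can make the best regret exponents of different reward parameters incompatible. Under pure DP, the worst-case loss is exactly $\kappa(\varepsilon)$, and RL-NOD incurs the smallest possible loss on every design. The loss vanishes for subexponential $\delta$ and is unbounded over designs for $0<\beta<\varepsilon/2$. We have not determined the worst-case price for a prescribed reward bound $L$, nor whether $\kappa(\varepsilon)$ can be attained in time polynomial in $d$.

---

# Technical Appendix

Appendices A and B are written in the general setting of Section 5. Pure DP is the case $r=1$ and $T_n=\infty$. We write $\kappa=\kappa(\varepsilon)$, and $\mathrm{clip}_\varepsilon$ denotes clipping to $[-\varepsilon,\varepsilon]$.

## A Useful Facts

Fix $p\in(0,1)$. We have $\partial_z\mathrm{kl}(z,p)=\mathrm{logit}\,z-\mathrm{logit}\,p$. Hence the minimizer defining $d_\varepsilon(q,p)$ is the point closest to $q$ among those with $|\mathrm{logit}\,z-\mathrm{logit}\,p|\le\varepsilon$. It follows that
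$$\partial_q d_\varepsilon(q,p)=\mathrm{clip}_\varepsilon(\mathrm{logit}\,q-\mathrm{logit}\,p),\qquad d_\varepsilon(0,p)=-\log\big(1-(1-e^{-\varepsilon})p\big).\tag{3}$$
In particular, $d_\varepsilon(\cdot,p)$ is $\varepsilon$-Lipschitz, vanishes at $p$, and increases strictly as $q$ moves away from $p$. Integrating Eqn. (3) gives, for $y\ge0$ and either sign,
$$d_\varepsilon(\sigma(a\pm y),\sigma(a))=\int_0^y\min\{u,\varepsilon\}\,\sigma'(a\pm u)\,du.\tag{4}$$

**Lemma A.1.** Fix $\theta\in\Theta$ and write $p=p(\theta)$.

(i) $D_r(q,\theta)\ge D(q,\theta)$, with equality if $D(q,\theta)\le\varepsilon r$.

(ii) $D_r(q,\theta)$ is uniformly continuous in $(q,r)$.

(iii) If $q'_e=p_e+\lambda_e(q_e-p_e)$ with $\lambda_e\in[0,1]$, then $D_r(q',\theta)\le(\max_e\lambda_e)D_r(q,\theta)$.

*Proof.* (i) The inequality is immediate. An unconstrained minimizer $z$ satisfies $\varepsilon\|q-z\|\le D(q,\theta)$, so it is feasible when $D(q,\theta)\le\varepsilon r$.

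(ii) Let $z$ be optimal for $(q,r)$. For $r'<r$, the point $q+(r'/r)(z-q)$ is feasible for $(q,r')$ and is within $r-r'$ of $z$. For any $q'$, the point $z+q'-q$ clipped to $[0,1]^m$ is feasible for $(q',r)$ and is within $\|q-q'\|$ of $z$. Neither change increases the distance term, and $K(\cdot,\theta)$ is uniformly continuous.

(iii) Replace the optimal $z$ by $z'_e=p_e+\lambda_e(z_e-p_e)$ and use the convexity of $\mathrm{kl}(\cdot,p_e)$. ∎

**Lemma A.2.** The vector $\tilde q$ is $(\varepsilon,\delta_n)$-DP. With $r_n=\min\{1,T_n/n\}$, we have for all $x\ge0$,
$$\mathbb P_\theta\big(D_{r_n}(\tilde q,\theta)\ge x\big)\le(1-e^{-\varepsilon})^{-m}(n+1)^{2m}e^{-nx}.\tag{5}$$
Consequently, $\mathbb P_\theta(D_r(\tilde q,\theta)\ge x)\le e^{-nx+o(n)}$, and $\tilde q\to p(\theta)$ in probability.

*Proof.* The normalizing constant of the noise is at least $1$. Changing one label changes $W$ by a unit vector. If $\|y\|_1<T_n$, then $\mathbb P(\xi=y)\le e^\varepsilon\mathbb P(\xi=y')$ for each lattice neighbor $y'$ of $y$. For finite $T_n$, the remaining noise values have total probability at most $(2T_n+1)^me^{-\varepsilon T_n}\le\delta_n$. This proves privacy.

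Let $w,\tilde w$ be count vectors, and put $z_e=w_e/n_e$ and $q_e=\tilde w_e/n_e$. A noise value $y$ that turns $w$ into $\tilde w$ after clipping satisfies $|y_e|=|\tilde w_e-w_e|+j_e$ for integers $j_e\ge0$, and $j$ determines $y$. Summing over $j$ gives
$$\mathbb P(\tilde q=q\mid W=w)\le(1-e^{-\varepsilon})^{-m}e^{-\varepsilon\|\tilde w-w\|_1}\mathbf 1\{\|\tilde w-w\|_1\le T_n\}.$$
We also have $\|\tilde w-w\|_1\ge n\|q-z\|$, and $\mathbb P_\theta(W=w)\le e^{-nK(z,\theta)}$ by the method of types. Thus the pair $(w,\tilde w)$ has probability at most $(1-e^{-\varepsilon})^{-m}e^{-nD_{r_n}(q,\theta)}$. There are at most $(n+1)^{2m}$ pairs, which proves Eqn. (5).

The definition of $T_n$ gives $r_n\to r$. The last two claims then follow from Lemma A.1(i) and (ii). ∎

Given $W=w$, the labels are uniformly distributed over the label vectors with these counts, whatever the parameter. The conditional law of $\hat\pi$ given $W$ therefore does not depend on the parameter.

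**Lemma A.3.** Let $\Pi$ be $(\varepsilon,\delta_n)$-DP, let $\theta\in\Theta^\circ$, and put $f_n(w)=\mathbb P(\hat\pi\ne\pi_\theta\mid W=w)$. Suppose that, along a subsequence, there are count vectors $w^n$ with $w^n_e/n_e\to q_e$ for all $e$ and $f_n(w^n)\ge1/2$. Then $\Gamma_\Pi(\theta)\le D_r(q,\theta)$.

*Proof.* Suppose that $w'$ is obtained by adding one to $w_e$. Flipping a uniformly chosen zero label of pair $e$ couples the two conditional laws of the labels. Hence $f_n(w)\le e^\varepsilon f_n(w')+\delta_n$, and the same holds with $w$ and $w'$ exchanged. By iteration, any count vectors with $\|w-w'\|_1=j$ satisfy
$$f_n(w')\ge e^{-\varepsilon j}f_n(w)-j\delta_n.$$

Let $r>0$, and fix $z$ with $\|q-z\|<r$. Take $w=w^n$ and $w'_e=\lfloor n_ez_e\rfloor$, so that $j=n\|q-z\|+o(n)$. Since $\varepsilon\|q-z\|<\beta$, we get $f_n(w')\ge e^{-\varepsilon j}/4$ for large $n$ in the subsequence. By the method of types, $\mathbb P_\theta(W=w')=e^{-nK(z,\theta)+o(n)}$. Therefore
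$$\Gamma_\Pi(\theta)\le K(z,\theta)+\varepsilon\|q-z\|.$$
By continuity, the infimum of the right-hand side over such $z$ is $D_r(q,\theta)$.

If $r=0$, take $w'=w^n$ and $z=q$. This case does not use privacy. ∎

**Lemma A.4.** If $\theta_0,\theta_1\in\Theta^\circ$ have different optimal policies, then $\theta_t=(1-t)\theta_0+t\theta_1$ lies in $\mathrm{Alt}(\theta_0)\cap\mathrm{Alt}(\theta_1)$ for some $t\in(0,1)$.

*Proof.* Take the least $t$ with $\theta_t\in\mathrm{Alt}(\theta_0)$. Then $t>0$, and $\pi_{\theta_0}$ is still optimal at $\theta_t$ by continuity. Hence $t<1$ and $\theta_t\in\mathrm{Alt}(\theta_1)$. ∎

## B Proofs of Proposition 2.4 and Theorem 3.1

**Proof of Proposition 2.4.** Let $\Pi$ be sound and private, and let $\theta'\in\Theta^\circ\cap\mathrm{Alt}(\theta)$. Under $\theta'$, we have $f_n(W)\to1$ and $W_e/n_e\to p_e(\theta')$ in probability. Lemma A.3 thus gives $\Gamma_\Pi(\theta)\le D_r(p(\theta'),\theta)$.

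The set $\mathrm{Alt}(\theta)$ is a finite union of intersections of $\Theta$ with half-spaces whose boundaries contain $0$. Each intersection is convex with nonempty interior, while $\Theta\setminus\Theta^\circ$ lies in finitely many hyperplanes. So the parameters $\theta'$ above are dense in $\mathrm{Alt}(\theta)$, and $\Gamma_\Pi(\theta)\le\Gamma_r^*(\theta)$.

For achievability, return $\pi_\theta$ if $D_r(\tilde q,\theta)<\Gamma_r^*(\theta)$. Otherwise, return an optimal policy of a minimizer of $\|\tilde q-p(\cdot)\|$ over $\Theta$. By Lemma A.2, this algorithm is private and has exponent at least $\Gamma^*_r(\theta)$ at $\theta$.

To check soundness, let the true parameter be $\theta'\in\Theta^\circ$, so that $\tilde q\to p(\theta')$ in probability. The compact set $p(\mathrm{Alt}(\theta'))$ does not contain $p(\theta')$. Hence the second rule gives $\pi_{\theta'}$ with probability tending to one.

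The first rule can be wrong only if $\pi_{\theta'}\ne\pi_\theta$. In that case, moving $\theta'$ slightly toward $\theta$ keeps it in $\mathrm{Alt}(\theta)$ and, by Lemma A.1(iii), strictly decreases $D_r(p(\theta'),\theta)$. Thus $D_r(p(\theta'),\theta)>\Gamma_r^*(\theta)$, and the first rule is used with vanishing probability. ∎

**Proof of Theorem 3.1.** Fix a private algorithm and a triple $(q,\theta_0,\theta_1)$ as in Eqn. (1). Given the counts $\lfloor n_eq_e\rfloor$, one of the events $\hat\pi\ne\pi_{\theta_0}$ and $\hat\pi\ne\pi_{\theta_1}$ has probability at least $1/2$. One of them does so for infinitely many $n$, so Lemma A.3 gives
$$\Gamma_\Pi(\theta_i)\le D_r(q,\theta_i)\quad\text{for some }i\in\{0,1\}.\tag{6}$$
This proves necessity in (a).

For sufficiency, return $\pi_\theta$ whenever some $\theta\in\Theta^\circ$ has $D_r(\tilde q,\theta)<F(\theta)$, and return a fixed policy otherwise. Disjointness makes this rule well defined. It errs at $\theta$ only if $D_r(\tilde q,\theta)\ge F(\theta)$, so Lemma A.2 gives $\Gamma_\Pi\ge F$.

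For (b), let $Q$ be the right-hand side of Eqn. (1). Eqn. (6) shows that the price is at least $Q$. RL-NOD is private because it depends on the labels only through $\tilde q$. We claim that, for every $\theta\in\Theta^\circ$, its output satisfies
$$\hat\pi\ne\pi_\theta\quad\Longrightarrow\quad D_r(\tilde q,\theta)\ge\Gamma_r^*(\theta)/Q.\tag{7}$$
If not, then $S_{\hat\pi}\le S_{\pi_\theta}<1/Q$. So some $\theta'$ with $\pi_{\theta'}=\hat\pi$ has $\Gamma_r^*(\theta')/D_r(\tilde q,\theta')>Q$, and the triple $(\tilde q,\theta,\theta')$ contradicts the definition of $Q$. By Eqn. (7) and Lemma A.2, the exponent of RL-NOD is at least $\Gamma_r^*/Q$ everywhere. ∎

## C Proof of Lower Bounds

We first describe a family of designs in $\mathbb R^2$, writing $\theta=(s,b)$. Let $x_1$, $x_2$ and $x_3=(0,1)$ be distinct nonzero vectors that span $\mathbb R^2$, and let $C$ exceed the absolute values of all their entries. There is one state, whose six actions have features
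$$0,\quad x_1,\quad x_2,\quad x_3,\quad (C,C),\quad(-C,C).$$
Pair $e$ compares $x_e$ with $0$. We choose $L$ so that $[-1,1]\times\{1\}\subset\Theta$. When $b>0$, the largest reward is $C(|s|+b)$, so the best action is determined by the sign of $s$, with a tie at $s=0$.

We take $N$ proportional to $(\omega_1,\omega_2,M)$. Rescaling $N$ changes neither the ratios $\Gamma^*/D$ nor the minimizers of $D$, so we compute with these unnormalized weights. Let $\theta_*=(0,1)$.

**Lemma C.1.** If $\theta=(s_0,1)$ with $0<|s_0|\le1$, then $\Gamma^*(\theta)\to D(p(\theta_*),\theta)$ as $M\to\infty$.

*Proof.* The quantity $D(p(\theta_*),\theta)$ does not depend on $M$. It bounds $\Gamma^*(\theta)$ from above because $\theta_*\in\mathrm{Alt}(\theta)$. The term of pair 3 therefore forces the minimizers that define $\Gamma^*(\theta)$ to satisfy $b\to1$. They lie in the fixed compact set $\Theta$, and each of their limit points has the form $(s,1)$ with $ss_0\le0$. The point $\theta_*$ lies between $\theta$ and $(s,1)$. Hence the terms of pairs 1 and 2 are at least as large at $(s,1)$ as at $\theta_*$. ∎

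**Proof of Theorem 4.1.** Since $c<\kappa$, there is $\ell>0$ with $G(\ell)>cG_c(\ell)$. Let $y\in(0,\ell)$ solve $cy=h_\ell(y)$, and note that $y\le\varepsilon$. Put
$$U=\int_0^yue^{-u}\,du,\qquad V=\int_y^\ell h_\ell(u)e^{-u}\,du.$$
Then $G_c(\ell)=cU+V$, so we can choose $a$ with
$$cU<a<G(\ell)/c-V.\tag{8}$$

For a large $B$, take
$$x_1=(-2B^2,-B),\qquad x_2=(-\ell,-B),\qquad\omega_1=a/\varepsilon,\qquad\omega_2=e^B.$$
Let $\theta_0=(-1/B,1)$ and $\theta_1=(1,1)$. The table lists the logits of the three pairs, and its last column defines $q$.

| Pair | $\theta_0$ | $\theta_*$ | $\theta_1$ | $q$ |
|---|---|---|---|---|
| 1 | $B$ | $-B$ | $-B-2B^2$ | $B$ |
| 2 | $-B+\ell/B$ | $-B$ | $-B-\ell$ | $-B-y$ |
| 3 | $1$ | $1$ | $1$ | $1$ |

Let $B\to\infty$. By Eqn. (3), $d_\varepsilon(\sigma(-B),\sigma(B))\to\varepsilon$. Also, $e^B\sigma'(-B-u)\to e^{-u}$ uniformly for bounded $u$. Using Eqn. (4) and $d_\varepsilon\le\varepsilon$, we obtain
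$$\begin{aligned}
D(p(\theta_*),\theta_0)&\ge(a/\varepsilon)\,d_\varepsilon(\sigma(-B),\sigma(B))\to a,\\
D(p(\theta_*),\theta_1)&\ge e^Bd_\varepsilon(\sigma(-B),\sigma(-B-\ell))\to G(\ell),\\
D(q,\theta_0)&=e^Bd_\varepsilon(\sigma(-B-y),\sigma(-B+\ell/B))\to U,\\
D(q,\theta_1)&\le a+e^Bd_\varepsilon(\sigma(-B-y),\sigma(-B-\ell))\to a+V.
\end{aligned}$$
None of these quantities depends on $M$. By Eqn. (8), both $a/U$ and $G(\ell)/(a+V)$ exceed $c$. Choose $B$ large and then $M$ large. Lemma C.1 gives $\Gamma^*(\theta_i)>cD(q,\theta_i)$ for $i=0,1$, and Eqn. (6) proves the first claim. The second claim follows by combining it with Theorem 3.4. ∎

**Proof of Proposition 3.5.** In the same family, take
$$x_1=(-2B^3,B),\qquad x_2=(B,-B),\qquad\omega_1=1/\varepsilon,\qquad\omega_2=e^B.$$
Let $\theta_0=(-1,1)$, $\theta_1=(B^{-2},1)$ and $q=(0,0,\sigma(1))$. As $B\to\infty$, Eqns. (3) and (4) give
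$$D(q,\theta_0)\to1,\qquad D(q,\theta_1)\to1-e^{-\varepsilon},\qquad\inf_{s\le0}D(q,(s,1))\ge\frac{d_\varepsilon(0,\sigma(B))}{\varepsilon}\to1,$$
$$D(p(\theta_*),\theta_0)\ge e^Bd_\varepsilon(\sigma(-B),\sigma(-2B))\to\varepsilon.$$

Fix a large $B$. As $M\to\infty$, every limit point of the minimizers of $D(q,\cdot)$ has $b=1$ and divergence at most $D(q,\theta_1)$, so it has $s>0$. For a fixed large $M$, all minimizers therefore have $s>0$ and $b>0$. By compactness and continuity, this remains true on a neighborhood of $q$.

Given the counts $\lfloor n_eq_e\rfloor$, the rule thus errs at $\theta_0$ with probability tending to one. By Lemma A.3, its loss at $\theta_0$ is at least $\Gamma^*(\theta_0)/D(q,\theta_0)$. By Lemma C.1, this exceeds $c$ when $B$ and then $M$ are large. ∎

**Proof of Proposition 4.2.** Here $\Theta=[-L,L]^A$. Choose $\Delta\in(\varepsilon,2L)$ and let $\theta_0=(\Delta/2,-\Delta/2,\dots,-\Delta/2)$. Let $X$ be the matrix with rows $x_e$, and let $\mathbf e_i$ be the standard basis vectors.

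*Step 1: the nearest alternative.* Let $\theta_0+u$ attain $\Gamma^*(\theta_0)$. Then $u_j-u_1\ge\Delta$ for some $j\ne1$. Replace each $u_i$ by $u_i-u_1$ clipped to $[0,\Delta]$. This moves every difference $u_i-u_{i'}$ toward zero without reversing its sign. Hence the resulting point $\bar\theta=\theta_0+u$ also attains $\Gamma^*(\theta_0)$. It lies in the interior of $\Theta$, and $\bar\theta_j=\bar\theta_1=\max_i\bar\theta_i$.

Equip $\mathbb R^m$ with the inner product $\langle v,v'\rangle_*=\sum_eN_e\sigma'(\langle x_e,\bar\theta\rangle)v_ev'_e$, and let $\lambda=\mathrm{clip}_\varepsilon(Xu)$. By Eqn. (3), the gradient $g$ of $\theta'\mapsto D(p(\theta'),\theta_0)$ at $\bar\theta$ satisfies $\langle g,v\rangle=\langle\lambda,Xv\rangle_*$ for all $v$. It is nonzero because $\langle g,u\rangle>0$.

Minimality over the half-space $\{\theta'_j\ge\theta'_1\}$ gives $g=\mu(\mathbf e_j-\mathbf e_1)$ with $\mu>0$. The same argument applies to any action tied with action $1$, so $j$ is the only such action.

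*Step 2: $\lambda$ is not in the range of $X$.* Let $X\psi$ be the orthogonal projection of $\lambda$ onto this range. Then
$$\langle X\psi,Xv\rangle_*=\mu(v_j-v_1)\quad\text{for all }v\in\mathbb R^A.\tag{9}$$
In particular $X\psi\ne0$, and taking $v=\psi$ gives $\psi_j>\psi_1$. For $i\notin\{1,j\}$, taking $v=\mathbf e_i$ shows that $\psi_i$ is an average of all the other entries with positive weights. Since $\psi$ is not constant, such an entry is neither a maximum nor a minimum. Hence $\psi_1<\psi_i<\psi_j$.

Suppose that $\lambda=X\psi$. Since $u_j-u_1=\Delta>\varepsilon$, we get $\psi_j-\psi_1=\varepsilon$. For $i\notin\{1,j\}$, the entries of $\lambda$ on the pairs $\{1,i\}$ and $\{i,j\}$ are then smaller than $\varepsilon$ in absolute value, so they are not clipped. This gives $\Delta=(u_j-u_i)+(u_i-u_1)=\psi_j-\psi_1=\varepsilon$, a contradiction. We can therefore choose $\alpha$ with $\|X\psi\|_*/\|\lambda\|_*<\alpha<1$.

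*Step 3: a conflicting parameter.* For small $\tau>0$, let
$$\theta_1=\bar\theta+\tau\psi,\qquad y=X\psi-\alpha\frac{\|X\psi\|_*}{\|\lambda\|_*}\lambda,\qquad q=\sigma(X\bar\theta+\tau y),$$
where $\sigma$ acts entrywise. Then $\theta_1\in\Theta^\circ$ has best action $j$. We have $\langle\lambda,y\rangle_*=\|X\psi\|_*^2-\alpha\|X\psi\|_*\|\lambda\|_*<0$. By Eqns. (3) and (4),
$$D(q,\theta_0)=\Gamma^*(\theta_0)+\tau\langle\lambda,y\rangle_*+o(\tau),\qquad D(q,\theta_1)=\tfrac12\alpha^2\tau^2\|X\psi\|_*^2+o(\tau^2).$$

Let $\theta'$ attain $\Gamma^*(\theta_1)$. Since $\bar\theta\in\mathrm{Alt}(\theta_1)$, we have $\Gamma^*(\theta_1)=O(\tau^2)$. The logits are bounded, so Eqn. (4) gives $X(\theta_1-\theta')=O(\tau)$. Thus action $j$ still beats every $i\notin\{1,j\}$ under $\theta'$, which forces $\theta'_j\le\theta'_1$. By Eqn. (9),
$$\langle X\psi,X(\theta_1-\theta')\rangle_*\ge\mu\tau(\psi_j-\psi_1)=\tau\|X\psi\|_*^2.$$
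The Cauchy–Schwarz inequality now yields
$$\Gamma^*(\theta_1)=\tfrac12\|X(\theta_1-\theta')\|_*^2+o(\tau^2)\ge\tfrac12\tau^2\|X\psi\|_*^2+o(\tau^2).$$
For small $\tau$, both ratios in Eqn. (1) exceed one. ∎

## D Proof of Upper Bounds

**Proof of Proposition 3.2.** Let $c$ belong to the set in Eqn. (2). As $\ell\to0$, we have $G(\ell)\sim\ell^2/2$ and $G_c(\ell)\sim c\ell^2/(2+2c)$. Hence $c^2\ge1+c$, that is, $c\ge\kappa_0$. As $\ell\to\infty$, we have $G(\ell)\to\varepsilon$, while $G_c(\ell)\le c$. Hence $c\ge\sqrt\varepsilon$.

For the upper bound, fix $c\ge1$ and $\ell>0$. Let $y$ solve $cy=h_\ell(y)$, so that $y\le\varepsilon/c$ and $(1+c)y\le\ell$. Put $\bar h(u)=\max\{(1+c)y-u,0\}$. The function $h_\ell$ is $1$-Lipschitz and agrees with $\bar h$ at $y$. Hence $h_\ell\le\bar h$ on $[0,y]$ and $h_\ell\ge\bar h$ on $[y,\ell]$.

Replacing $h_\ell$ by $\bar h$ can thus only increase $G-G_c=\int_0^y(h_\ell(u)-cu)e^{-u}du$, and can only decrease $G_c$. So $G/G_c\le I(y)/J(y)$, where the two integrals for $\bar h$ are
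$$I(y)=(1+c)y-1+e^{-(1+c)y},\qquad J(y)=c-(1+c)e^{-y}+e^{-(1+c)y}.$$
We have $I(0)=J(0)=0$ and $J'\ge0$. Differentiating gives
$$I'=(1+1/c)(J+J')\le(1+1/c)\big((1+y)J\big)'.$$
Therefore $G/G_c\le(1+1/c)(1+y)\le(1+1/c)(1+\varepsilon/c)$. This is at most $c$ whenever
$$c^2-c-1\ge\varepsilon(1+1/c).$$
For $c=\kappa_0+x$, the left-hand side equals $\sqrt5\,x+x^2$. The condition holds for $x=\varepsilon$ because $1+1/c\le2$. It holds for $x=\sqrt\varepsilon$ because then $\varepsilon/c\le\sqrt\varepsilon$. ∎

**Proof of Lemma 3.3.** The case $a_0=a_1$ is trivial. Otherwise, write $a_1=a_0\pm\ell$ with $\ell>0$, and put $h=h_\ell$ and $v(u)=\sigma'(a_0\pm u)$.

Projecting $q$ onto the interval between $p_0$ and $p_1$ does not increase either divergence. So we may assume that $q=\sigma(a_0\pm y)$ with $y\in[0,\ell]$. By Eqn. (4),
$$f(y):=\gamma\,d_\varepsilon(q,p_0)+d_\varepsilon(q,p_1)=\int_0^y\gamma\min\{u,\varepsilon\}v(u)\,du+\int_y^\ell h(u)v(u)\,du.$$
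Since $\gamma\ge1$ and $h\le\varepsilon$, we have
$$f(y)\ge f_*:=\int_0^\ell\min\{\gamma u,h(u)\}v(u)\,du.$$
It suffices to prove that $f(t\ell)\le\kappa f_*$. Let $y_*$ solve $\gamma y_*=h(y_*)$.

*Case 1: $t\ell\ge y_*$.* We compare the integrands of $f(t\ell)$ and $f_*$. They agree on $[0,y_*]$, where $u\le\varepsilon$, and on $(t\ell,\ell]$. For $u\in(y_*,t\ell]$,
$$h(u)<\gamma u\le\gamma t\ell\le(1-t)\ell\le\ell-u.$$
So $h(u)=\varepsilon$ on this interval. There, the integrand of $f_*$ is $\varepsilon v(u)$, and that of $f(t\ell)$ is at most $\gamma\varepsilon v(u)$. Hence $f(t\ell)\le\gamma f_*\le\kappa f_*$.

*Case 2: $t\ell<y_*$.* Now $\gamma t\ell<h(t\ell)\le(1-t)\ell$, which forces $\gamma=\kappa$. Since $\gamma u\le h(u)$ on $[0,t\ell]$, we have $f(t\ell)\le\int_0^\ell h(u)v(u)\,du$. It remains to show that $\int_0^\ell g(u)v(u)\,du\ge0$, where
$$g(u)=\kappa\min\{\kappa u,h(u)\}-h(u)=\min\{\kappa^2u-h(u),\ (\kappa-1)h(u)\}.$$
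Let $u_0$ solve $\kappa^2u_0=h(u_0)$. Then $g\le0$ on $[0,u_0]$ and $g\ge0$ on $[u_0,\ell]$. Moreover, $|\sigma''/\sigma'|=|1-2\sigma|\le1$, so $e^uv(u)$ is nondecreasing. Therefore
$$\int_0^\ell g(u)v(u)\,du\ge e^{u_0}v(u_0)\int_0^\ell g(u)e^{-u}\,du=e^{u_0}v(u_0)\big(\kappa G_\kappa(\ell)-G(\ell)\big).$$
The last expression is nonnegative by Eqn. (2). ∎

**Proof of Theorem 3.4.** Fix a triple $(q,\theta_0,\theta_1)$ as in Eqn. (1), and take $\theta_t$ from Lemma A.4. After exchanging $\theta_0$ and $\theta_1$ if necessary, we have $t\le1/2$. Apply Lemma 3.3 to each pair $e$ with $a_i=\langle x_e,\theta_i\rangle$, multiply by $N_e$, and sum. This gives
$$\begin{aligned}\gamma\,\Gamma^*(\theta_0)+\Gamma^*(\theta_1)&\le\gamma D(p(\theta_t),\theta_0)+D(p(\theta_t),\theta_1)\\&\le\kappa\big[\gamma D(q,\theta_0)+D(q,\theta_1)\big].\end{aligned}$$
So $\Gamma^*(\theta_i)\le\kappa D(q,\theta_i)$ for at least one $i$, and Eqn. (1) gives $\mathcal P(\mathcal D)\le\kappa$. The finite-sample bound follows from Eqns. (5) and (7) and $R_n\le2L$. ∎

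## E Proof of Theorem 5.1

The first assertion was proved in Appendix B. In particular, $\mathcal P_\beta\ge1$, and Eqn. (1) holds with $D_r$ and $\Gamma_r^*$.

### E.1 The case $\beta=0$

Here $D_r=K$. Take $\theta_t$ from Lemma A.4 and let $\gamma=(1-t)/t$. For each $e$, the convex function
$$q_e\mapsto\gamma\,\mathrm{kl}(q_e,p_e(\theta_0))+\mathrm{kl}(q_e,p_e(\theta_1))$$
has zero derivative at $p_e(\theta_t)$, and so is minimized there. The proof of Theorem 3.4 therefore applies with $1$ in place of $\kappa$.

### E.2 The case $\beta\ge\varepsilon/2$

Here $r\ge1/2$. Since $0\in\mathrm{Alt}(\theta)$ and $p_e(0)=1/2$, we have
$$\Gamma^*(\theta)\le\varepsilon\|p(0)-p(\theta)\|\le\varepsilon/2\le\varepsilon r.$$
Lemma A.1(i) gives $\Gamma_r^*=\Gamma^*$ and $D_r\ge D$, so $\mathcal P_\beta(\mathcal D)\le\mathcal P(\mathcal D)$.

Conversely, suppose that a triple has value at least one in Eqn. (1) for pure DP. Then $D(q,\theta_i)\le\varepsilon r$ for both $i$, so the triple has the same value under $D_r$. Together with $\mathcal P_\beta\ge1$, this shows that $\mathcal P_\beta(\mathcal D)=\mathcal P(\mathcal D)$ for every design. The claim follows from Theorem 4.1.

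### E.3 The case $0<\beta<\varepsilon/2$

Here $0<r<1/2$. Fix $0<\eta\le\min\{r,(1-2r)/4\}$ and $B\ge4$. Let
$$x_1=(-B,B^2),\qquad x_2=(-B,-B^2),\qquad x_3=(1,0),\qquad x_4=(0,1),$$
$$N_1=N_2=r+\eta,\qquad N_3=N_4=\tfrac12-r-\eta\ge\tfrac{1-2r}4.$$
There is one state, whose actions have features $0,x_1,\dots,x_4$ and $(\pm(B+B^3),0)$. Pair $e$ compares $x_e$ with $0$. Let $\theta_0=(-1,0)$ and $\theta_1=(1,1)$, and choose $L$ so that both lie in $\Theta$.

If $\theta=(s,b)$ satisfies $|s|>|b|/B$, then $(B+B^3)|s|>B|s|+B^2|b|$. The best action is then unique and is determined by the sign of $s$. Hence
$$\mathrm{Alt}(\theta_0)\subset\{s\ge-|b|/B\},\qquad\mathrm{Alt}(\theta_1)\subset\{s\le|b|/B\}\subset\{s\le\tfrac12\}\cup\{|b|\ge2\}.$$

*The best exponent at $\theta_1$.* Using $D_r\ge D$ and keeping only pairs 3 and 4, we get
$$\Gamma_r^*(\theta_1)\ge c_0:=\tfrac{1-2r}{4}\min\{d_\varepsilon(\sigma(\tfrac12),\sigma(1)),\ d_\varepsilon(\sigma(2),\sigma(1))\}>0.$$
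The constant $c_0$ depends on neither $B$ nor $\eta$.

*The best exponent at $\theta_0$.* On $[0,\infty)$, the function $\sigma'$ is decreasing and $x\sigma'(x)\le1$. Thus every $\theta'=(s,b)\in\mathrm{Alt}(\theta_0)$ satisfies
$$p_1(\theta')+p_2(\theta')\le1+\sigma((B^2+1)|b|)-\sigma((B^2-1)|b|)\le1+\frac2{B^2-1}.$$
If $\|z-p(\theta')\|\le r$, it follows that
$$(1-z_1)+(1-z_2)\ge\frac\eta{r+\eta}-\frac2{B^2-1}.$$
We have $p_1(\theta_0)=p_2(\theta_0)=\sigma(B)$ and $\mathrm{kl}(z_e,\sigma(B))\ge(1-z_e)B-\log2$. Hence $\Gamma_r^*(\theta_0)\to\infty$ as $B\to\infty$.

*A point close to both parameters.* Let $q=(1,\eta/(r+\eta),\sigma(1),\sigma(1))$. The point $z=(1,1,\sigma(1),\sigma(1))$ satisfies $\|q-z\|=r$, and $K(z,\theta_0)$ stays bounded as $B\to\infty$. So $D_r(q,\theta_0)$ stays bounded. The point $z'=(1,0,\sigma(1),\sigma(1))$ satisfies $\|q-z'\|=\eta\le r$, and $K(z',\theta_1)\to0$. So $D_r(q,\theta_1)\le\varepsilon\eta+o(1)$.

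Letting $B\to\infty$ in Eqn. (1) gives $\sup_{\mathcal D}\mathcal P_\beta(\mathcal D)\ge c_0/(\varepsilon\eta)$. Since $\eta$ can be arbitrarily small, the supremum is infinite. ∎
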